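# OPTIMAL WITNESS AGGREGATION UNDER ARBITRARY UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-sample test can be assembled from $m$ witness functions, with the aim of rejecting whenever one of them separates the two distributions. The best attainable power depends on the covariance of the witnesses. This covariance is unknown, and it cannot be inverted from data when $m$ exceeds the sample size $n$. We prove that not knowing it is asymptotically free. One polynomial-time test attains, up to a vanishing additive error, the exact minimax power of a Gaussian oracle that knows the covariance. The result holds for every correlation structure, for as many as $\exp(n^c)$ witnesses, and under only a fourth-moment condition. It follows from a theorem about arbitrary unions of convex alternatives. We also prove that calibration alone cannot achieve this. Every fixed combination statistic, even with its exact critical value, loses a factor of order $\sqrt{\log m}$ in sample size for some covariance, and the maximum statistic never loses more.

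## 1 INTRODUCTION

Many two-sample tests learn a function on one part of the data and compare its two sample means on the other part (Kübler et al., 2022). Anonymous (2026) observed that kernel, distance, classifier and projection tests all supply such *witnesses*, and proposed to aggregate $m$ of them through their estimated covariance. For fixed $m$ and a well-conditioned correlation matrix, that work proves size control, and consistency when one witness has a diverging signal-to-noise ratio.

This leaves open how witnesses *should* be aggregated. The three statistics proposed there, Max-Cov, Max-Var and Hotelling, change rank from one experiment to another. The natural benchmark is the largest power that a level-$\alpha$ test can guarantee whenever some witness has signal at least $\rho$. It varies greatly with the dependence. Independent witnesses require $\rho\asymp\sqrt{\log m}$, whereas $\rho\asymp r^{1/4}$ suffices for witnesses that span $r$ dimensions.

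Two obstacles stand in the way of this benchmark. First, it is defined by a least favorable prior on $\mathbb R^m$, and standard numerical methods discretize the parameter space (Elliott et al., 2015). The polynomial-time tests of Goldenshluger et al. (2015) are guaranteed optimal only up to a factor of order $\log m$ in sample size, which here is the entire quantity at stake. Second, the covariance is unknown. For $m\gg n$, the usual methods either use it only to calibrate a fixed statistic (Chernozhukov et al., 2013; Chang et al., 2017), or assume enough structure to estimate its inverse (Hall & Jin, 2010; Cai et al., 2014).

We remove both obstacles. Our procedure searches for a least favorable prior with one candidate per alternative, and corrects the candidates in parallel by perceptron steps. Log-concavity makes the search end after polylogarithmically many rounds. Each round needs only the pairwise covariances of the original witnesses and of the linear combinations constructed so far. A small fresh batch of data estimates these accurately, so no covariance matrix is ever inverted.

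The contributions are the following.

- **Exact adaptation to unknown dependence.** With $n\ge\operatorname{polylog}(m)$, one polynomial-time test attains the oracle's minimax power up to $\varepsilon$. No factor is lost in the signal, and no eigenvalue or sparsity condition is imposed (Corollary 1).
- **General alternatives.** The same holds for any union of $M$ convex sets when $n\ge\operatorname{polylog}(mM)$, provided the oracle must tolerate a shift of $\varepsilon$ in each coordinate (Theorem 1).
- **The limit of calibration.** The best worst-case loss in sample size among all fixed combination statistics has order $\sqrt{\log m}$ (Theorem 2).
- **Necessity.** Some power of $\log m$ is needed in the sample size, and the tolerance in Theorem 1 cannot be dropped (Theorem 3).

## 2 PRELIMINARIES

Let $f=(f_1,\dots,f_m)^\top$ be a vector of witnesses. If it was learned on a separate fitting sample, all statements are conditional on that sample. We observe independent $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, and put
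$$D_i=f(X_i)-f(Y_i),\qquad \Delta=\sqrt n\,\mathbb ED_1,\qquad \Sigma=\operatorname{Cov}(D_1).$$
The null hypothesis $P=Q$ implies $\Delta=0$. Throughout, $\xi\sim N(0,\Sigma)$, and
$$\langle a,b\rangle=a^\top\Sigma b,\qquad \|a\|^2=\langle a,a\rangle .$$
This seminorm is unknown to the statistician. The usual norms carry subscripts.

**The oracle.** For $\Theta\subset\mathbb R^m$, define the power envelope
$$\Pi(\Theta)=\sup_{\phi:\ \mathbb E\phi(\xi)\le\alpha}\ \inf_{\Delta\in\Theta}\mathbb E\phi(\Delta+\xi),$$
where $\phi:\mathbb R^m\to[0,1]$ may depend on $\Sigma$. Write $\Theta^\varepsilon=\Theta+[-\varepsilon,\varepsilon]^m$.

**The Gaussian model.** Let $f$ be the identity on $\mathbb R^m$, and let $P,Q$ be $N(\pm\Delta/(2\sqrt n),\Sigma/2)$. After rescaling, an orthogonal transformation of the $2n$ observations gives
$$Z=\Delta+\xi_0,\qquad \xi_1,\dots,\xi_{2n-1},\tag{1}$$
where the $\xi_i$ are independent copies of $\xi$. Hence, in this model, $\Pi(\Theta)$ is the minimax power over *all* two-sample tests that know $\Sigma$.

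**Witness aggregation.** The alternative that some witness has signal at least $\rho$ is
$$\Theta_\rho=\{\Delta:\|\Delta\|_\infty\ge\rho\},$$
a union of $2m$ half-spaces. For a Type-II error $\beta$, the optimal separation is $\rho^\star(\Sigma)=\inf\{\rho>0:\Pi(\Theta_\rho)\ge1-\beta\}$. Sample size scales as the square of separation.

## 3 METHODOLOGY

Let $\Theta=\mathcal C_1\cup\dots\cup\mathcal C_M$, with each $\mathcal C_j$ nonempty, closed and convex. Fix a tolerance $\delta\le1/100$ with $1/\delta$ an integer. We assume $\delta\le\alpha\le1-\delta$; a smaller $\alpha$ is replaced by $\delta$, and for a larger one we always reject. Set
$$\ell=\lceil\delta^{-1}\log(3mM)\rceil,\quad \kappa=\delta^{-2},\quad K=\delta^{-4},\quad u=6\ell,$$
$$N=64u/\delta^2,\quad T=2N\ell/\delta^2,\quad R=16u/\delta,\quad \zeta=\delta/(20R^2).$$
These numbers and their reciprocals are bounded by a fixed power of $\ell$.

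### 3.1 DERIVED WITNESSES AND SOFTMAX TESTS

A vector $a\in\mathbb R^m$ specifies both a derived witness $a^\top f$ and a candidate alternative $\Delta=\Sigma a$. The Gaussian likelihood ratio of that alternative is $\exp(a^\top z-\|a\|^2/2)$.

Given a list $(b_i,a_i)_{i\le J}$ with $b_i>0$ and a threshold $c>0$, define
$$h(x)=\frac1{1+x^\kappa},\qquad \Lambda(s)=\sum_{i\le J}b_ie^{s_i},\qquad H_c(s)=h\big(\Lambda(s)/c\big).$$
Put $s(z)=(a_i^\top z)_{i\le J}$. The softmax test accepts $z$ with probability $H_c(s(z))$. Its acceptance probability, and the gradient coefficients at a candidate, are
$$A_c(\Delta)=\mathbb EH_c(s(\Delta+\xi)),\qquad p_c(a)=\mathbb E\nabla H_c(s(\Sigma a+\xi))\in\mathbb R^J .$$

The procedure uses estimates of $\|a\|^2$, $\Sigma a$, $A_c(\Sigma a)$ and $p_c(a)$. We call them *accurate* if each error is at most $\zeta$, measured in $\|\cdot\|_\infty$ for $\Sigma a$ and in $\|\cdot\|_1$ for $p_c(a)$. Lemma B.5 constructs them from a fresh batch of observations at the start of each phase, at the start of each round, and at termination. Let $\hat v(a)$ denote the estimate of $\|a\|^2$.

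The subroutine $\mathrm{Lift}(a,y)$ returns the first threshold $c'$ among $ce^{k\zeta/\kappa}$, $k=0,1,\dots$, at which the estimate of $A_{c'}(\Sigma a)$ is at least $y$.

### 3.2 SEARCHING FOR A LEAST FAVORABLE PRIOR

For a target Type-II error $q\in[\delta,1-\delta]$, the routine $\mathrm{Search}(q)$ starts with the empty list and $c=\delta K$. It runs at most $K$ phases, retaining the list between phases.

A phase begins by setting $c\leftarrow\mathrm{Lift}(0,1-\alpha)$. It creates one active candidate $x_j=0\in\mathbb R^m$ for each $j\le M$. It then performs up to $T$ rounds of the following steps, where $I$ is the set of indices active at the start of the round.

1. For each $j\in I$, let $\hat\mu_j$ estimate $\Sigma x_j$. If $\hat\mu_j\in\mathcal C_j^\delta$, append to the list the pair
$$\left(\frac{e^{-\hat v(x_j)/2}}{T|I|},\ x_j\right).$$
Otherwise call $j$ *refuted*, and choose a separating vector $d_j$ with $\|d_j\|_1=1$ and $d_j^\top(z-\hat\mu_j)\ge\delta$ for all $z\in\mathcal C_j$.
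2. Using the enlarged list, compute $c_j=\mathrm{Lift}(x_j,q)$ for each $j$ just appended. If $c_j>c$, call $j$ refuted and put $d_j=\sum_i\hat p_ia_i$, where $\hat p$ estimates $p_{c_j}(x_j)$. The threshold $c$ is not changed.
3. For each refuted $j$, set $x_j\leftarrow x_j+(\delta/8)d_j$. Deactivate $j$ at its $N$th refutation in this phase. If no index remains active, stop and return the list and $c$.

If all $K$ phases are completed without stopping, the routine reports *infeasible*. Every value taken by a candidate is *stored*, so there are at most $KM(N+1)$ stored vectors.

### 3.3 THE TEST

Reserve the first $n_0$ pairs for the batches, with $n_0$ as in Lemma B.5, and put $n_1=n-n_0$. Run $\mathrm{Search}(q)$ for $q=\delta,2\delta,\dots,1-\delta$ until a run returns. If none does, accept. Otherwise compute, for each vector $a$ stored in that run,
$$W(a)=\sum_{i>n_0}\operatorname{clip}\big(\sqrt n\,a^\top D_i/n_1\big),$$
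where $\operatorname{clip}$ is the projection onto $[-1,1]$. Reject if
$$|W(a)|>\hat v(a)/4+u\quad\text{for some stored }a.\tag{2}$$
If (2) does not occur, accept with probability $H_c\big((W(a_i))_{i\le J}\big)$ and reject otherwise.

**Remark 1.** *The sets $\mathcal C_j$ enter only through the separation in step 1. For the half-spaces of $\Theta_\rho$, the separating vector is a signed coordinate vector. For a polyhedron, it is found by linear programming.*

## 4 THEORETICAL RESULTS

**Assumption 1.** *$\Sigma_{kk}\le1$ for all $k$. For a known $L\ge1$, $\mathbb E\{a^\top(D_1-\mathbb ED_1)\}^4\le L\|a\|^4$ for all $a\in\mathbb R^m$.*

The first condition fixes the units. The second holds with $L=3$ in the Gaussian model. It also holds, with $L$ independent of $m$, when $D_1$ is an affine image of independent variables of bounded kurtosis. The matrix $\Sigma$ may be singular.

**Theorem 1 (Adaptation to unknown covariance).** *There is a universal constant $C_0$ with the following property. Let $\alpha,\varepsilon\in(0,1)$, let $\Theta$ be a union of $M$ nonempty closed convex sets, and suppose that*
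$$n\ge\{2L\log(3mM)/\varepsilon\}^{C_0}.\tag{3}$$
*Then for every $(P,Q)$ satisfying Assumption 1, the test of Section 3 with $\delta=1/\lceil100/\varepsilon\rceil$ satisfies*
$$\mathbb P(\text{reject})\le\alpha+\varepsilon\quad\text{if }\Delta=0,\qquad\quad \mathbb P(\text{reject})\ge\Pi(\Theta^\varepsilon)-\varepsilon\quad\text{if }\Delta\in\Theta .$$
*It uses $\operatorname{poly}(n,m,M)$ real-arithmetic operations, random draws and separation steps.*

In particular, there is a universal $c_0>0$ such that, for large $n$, one can take $\varepsilon=n^{-c_0}$ whenever $L\log(3mM)\le n^{c_0}$. The theorem covers, for example, unequal signal requirements across witnesses, and sparse alternatives with one convex set per signed support. For witness aggregation the enlargement of $\Theta$ is harmless.

**Corollary 1 (Optimal witness aggregation).** *Suppose that Assumption 1 holds, and that (3) holds with $M=2m$. In each part below there is a polynomial-time test that does not know $\Sigma$ and has size at most $\alpha+\varepsilon$.*

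*(a) Given $\rho>0$, the test has power at least $\Pi(\Theta_\rho)-2\varepsilon$ on $\Theta_\rho$, provided that $\Sigma_{kk}\ge1/4$ for all $k$.*

*(b) Given $\beta\in(0,1)$, the test has power at least $1-\beta-\varepsilon$ whenever $\|\Delta\|_\infty\ge\rho^\star(\Sigma)+\varepsilon$.*

In part (b), the value $\rho^\star(\Sigma)$ is not an input.

We next ask whether a simpler method could do as well. A *calibrated rule* rejects when $S(Z)>t(\Sigma)$, where $Z\sim N(\Delta,\Sigma)$. Here $S$ is any measurable statistic that does not depend on $\Sigma$, and $t(\Sigma)$ is any critical value giving level $\alpha$. This class includes Max-Var and every fixed combination of the marginal p-values, such as the Fisher, Stouffer and Cauchy combinations, each with oracle calibration.

**Theorem 2 (The limit of calibration).** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $C=C(\alpha,\beta)$ such that the following hold for $m\ge2$.*

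*(a) For every correlation matrix $\Sigma$, the exactly calibrated statistic $\|Z\|_\infty$ has power at least $1-\beta$ whenever $\|\Delta\|_\infty\ge C(\log m)^{1/4}\rho^\star(\Sigma)$.*

*(b) For every calibrated rule there are a correlation matrix $\Sigma$ and a vector $\Delta$ with*
$$\rho^\star(\Sigma)\le C(\log m)^{1/4},\qquad \|\Delta\|_\infty=\lfloor\log m\rfloor^{1/2}/10,\tag{4}$$
*at which its power is at most $\alpha+o(1)$ as $m\to\infty$.*

Thus the statistic itself must be adapted to the dependence. When $\log m$ is a power of $n$, the loss from not doing so is also a power of $n$.

**Remark 2.** *Whitening can lose much more, even with $\Sigma$ known. At $\Sigma=I$, Hotelling's statistic needs $\rho\asymp m^{1/4}$. For Max-Cov, which uses $\|\Sigma^{-1/2}Z\|_\infty$, take $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$ and $\Delta=\sqrt{(m+1)/2}\,\mathbf 1/\log m$. Each whitened coordinate has mean $1/\log m$, and the critical value has order $\sqrt{\log m}$. Each exceedance probability therefore changes by a factor $1+o(1)$, and the power tends to $\alpha$, although every witness has signal of order $\sqrt m/\log m$.*

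**Theorem 3 (Necessity).** *Consider any test in the Gaussian model that does not know $\Sigma$ and has level $\alpha$ for every correlation matrix. Let $m\to\infty$.*

*(a) If $n\le(\log m)/250$, its power is at most $\alpha+o(1)$ at some $(\Sigma,\Delta)$ satisfying (4).*

*(b) If $n\le m/500$ and $t>0$, there is a correlation matrix with $\Pi(\{te_1\})=1$ at which its power against $\Delta=te_1$ is at most $\alpha+t+o(1)$.*

Part (a) shows that (3) has the correct form in $m$, up to its exponent. Part (b) shows that $\Theta^\varepsilon$ cannot be replaced by $\Theta$ in Theorem 1, even for $M=1$.

## 5 CONCLUSION

Witnesses can be aggregated with asymptotically exact minimax power, in polynomial time, without knowing their dependence and without being able to invert its estimate. Whitening and calibration both fall short of this guarantee. The result is theoretical: the exponent $C_0$ from our proof is large, and the procedure has not been evaluated numerically. The best exponent remains open. It is also open whether moment bounds on the individual witnesses can replace Assumption 1.

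## A ADDITIONAL RELATED WORK

**Known covariance.** The closest predecessor of Theorem 1 is Goldenshluger et al. (2015), who test unions of convex sets by combining pairwise affine detectors. The preprint arXiv:2612.47594 compares Gaussian testing affinity with a second-moment functional for general sets of shifts. Kotekal & Gao (2021) obtain minimax rates for sparse signals under equicorrelation and related structures. These results do not give a polynomial-time test with the exact minimax power.

**Unknown covariance.** The bootstrap tests of Chernozhukov et al. (2013) and Chang et al. (2017) allow the same type of growth of $m$ as we do. They approximate the calibrated maximum, which is subject to Theorem 2(b). Hall & Jin (2010), Cai et al. (2014) and Ghosh et al. (2026) gain power through the precision matrix, which must be known or estimated.

**Sources of the techniques.** The role of convex acceptance regions goes back to Birnbaum (1955). Lemma B.3 adapts the perceptron argument of Novikoff (1962), and Lemma B.4 uses the "be the leader" idea (Kalai & Vempala, 2005). The softmax comparison and replacement arguments follow Chatterjee (2005) and Chernozhukov et al. (2013). The lower bound in the proof of Theorem 2(a) uses the second-moment method (Ingster & Suslina, 2003).

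## B PROOF OF THEOREM 1 AND COROLLARY 1

**Notation.** The letter $C$ denotes a universal constant that may change between lines. Call $\Delta$ *exposed* if
$$|a^\top\Delta|\ge\|a\|^2/2+2u\quad\text{for some stored }a.$$
Lemma B.3 shows that stored vectors have seminorm at most $R$. Hence an unexposed $\Delta$ satisfies $|a^\top\Delta|\le R^2$ for all stored $a$.

**Outline.** Suppose the estimates are accurate. If the search returns, every alternative is either exposed or detected by the softmax test (Lemma B.3). If it reports infeasible, its list defines a prior that defeats the oracle (Lemma B.4). Lemma B.5 supplies accurate estimates, and Lemma B.6 passes from Gaussian noise to the testing sample.

*Proof of Theorem 1.* The case $\alpha>1-\delta$ is trivial. Replacing $\alpha$ by $\max(\alpha,\delta)$ does not decrease $\Pi$, and adds at most $\delta$ to the level. For $C_0$ large enough, (3) implies the sample-size condition of Lemma B.6. By Lemma B.5, all estimates are accurate except on an event of probability at most $\delta$. Condition on an accurate outcome.

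Put $\beta_0=1-\Pi(\Theta^{2\delta})\le1-\Pi(\Theta^\varepsilon)$. If no run returns, Lemma B.4 with $q=1-\delta$ gives $\Pi(\Theta^\varepsilon)\le34\delta$. Always accepting then meets both requirements.

Otherwise let $q$ be the first target that returns. Applying Lemma B.4 to the preceding run gives $q\le\beta_0+34\delta$, and this is trivial if $q=\delta$.

If $\Delta=0$, Lemmas B.3 and B.6 bound the rejection probability by $\alpha+5\delta$. If $\Delta\in\Theta$ is exposed, the acceptance probability is at most $\delta$. If $\Delta\in\Theta$ is not exposed, it is at most
$$A_c(\Delta)+\delta\le q+3\delta\le\beta_0+37\delta.$$
Adding the probability of an inaccurate estimate and using $\delta\le\varepsilon/100$ proves both inequalities.

Each run has at most $KT$ rounds and a list of length at most $MKT$. The running time follows from Lemmas B.2 and B.5. If a call to Lift exceeds the step bound of Lemma B.2, some estimate was inaccurate, and we may stop and accept. □

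*Proof of Corollary 1.* (a) Let $\Delta\in\Theta_\rho^\varepsilon$, so that $|\Delta_k|\ge\rho-\varepsilon$ for some $k$. For a suitable sign, $\Delta'=\Delta\pm\varepsilon\Sigma e_k/\Sigma_{kk}$ lies in $\Theta_\rho$. The total variation distance between $N(\Delta,\Sigma)$ and $N(\Delta',\Sigma)$ is at most $\varepsilon/\sqrt{2\pi\Sigma_{kk}}\le\varepsilon$. Hence $\Pi(\Theta_\rho^\varepsilon)\ge\Pi(\Theta_\rho)-\varepsilon$, and Theorem 1 applies.

(b) We may assume $\alpha,\beta<1-\varepsilon$. Raise $\alpha$ and $\beta$ to $\delta$ if they are smaller, which can only decrease $\rho^\star$. The Bonferroni test then shows that $\rho^\star\le3\sqrt\ell$.

Keep $q=\beta+34\delta$ fixed. Run the search on $\Theta_\rho$ for $\rho=\delta,2\delta,\dots,\ell^2\delta$ until it returns, and use the resulting test. With accurate estimates, Lemma B.4 shows that infeasibility at $\rho$ implies $\Pi(\Theta_\rho^{2\delta})<1-\beta$, and hence $\rho-2\delta\le\rho^\star$. The search therefore returns at some $\rho\le\rho^\star+3\delta$. Lemmas B.3, B.5 and B.6 give the size bound as before, and a Type-II error of at most $q+4\delta$ on $\Theta_\rho$. □

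### B.1 TECHNICAL LEMMAS

**Lemma B.1.** *Fix a nonempty list, and put $\omega_i(s)=b_ie^{s_i}/\Lambda(s)$.*

*(a) The map $s\mapsto\mathbb EH_c(s+s(\xi))$ is log-concave on $\mathbb R^J$.*

*(b) The vector $d=\sum_ip_c(a)_i\,a_i$ satisfies $\|d\|\le1$.*

*(c) For $1\le k\le3$, we have $|\partial_{i_1}\cdots\partial_{i_k}H_c(s)|\le C\kappa^k\mu_k(i_1,\dots,i_k)$, where $\mu_k$ is a probability distribution whose marginals all equal $\omega(s)$.*

*(d) Suppose two Gaussian vectors $V,V'$ in $\mathbb R^J$ have means and covariances that differ entrywise by at most $\gamma$. Then*
$$|\mathbb EH_c(V)-\mathbb EH_c(V')|+\|\mathbb E\nabla H_c(V)-\mathbb E\nabla H_c(V')\|_1\le C\kappa^3\gamma .$$

*Proof.* (a) The function $\log\Lambda$ is convex, so $\log H_c=-\log\{1+e^{\kappa(\log\Lambda-\log c)}\}$ is concave. Write $\xi=\Sigma^{1/2}G$ with $G$ standard normal. The claim follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

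(b) Gaussian integration by parts gives $\|d\|^2=\mathbb E[H_c(s(\Sigma a+\xi))\,d^\top\xi]\le\|d\|$.

(c) The function $H_c$ is a logistic function of $\kappa\log\Lambda$. Moreover, $\partial_i\log\Lambda=\omega_i$ and $\partial_k\omega_i=\omega_i1\{i=k\}-\omega_i\omega_k$. Each derivative of order $k$ is therefore a sum over the partitions of $\{1,\dots,k\}$, with coefficients bounded by $C\kappa^k$. The term for a partition is the law of a tuple that takes one independent $\omega$-distributed value on each block. Let $\mu_k$ be the average of these laws.

(d) Apply (c) to $F=H_c$ and to $F=\sum_i\sigma_i\partial_iH_c$, for arbitrary signs $\sigma_i$. In both cases
$$\sum_i|\partial_iF|+\sum_{i,k}|\partial_i\partial_kF|\le C\kappa^3.$$
Interpolate the mean $\mu$ and covariance $\Gamma$ linearly. The derivative of $\mathbb EF$ along this path is $\sum_i\dot\mu_i\mathbb E\partial_iF+\frac12\sum_{i,k}\dot\Gamma_{ik}\mathbb E\partial_i\partial_kF$, which is at most $C\kappa^3\gamma$ in absolute value. □

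In Lemmas B.2–B.4, all estimates are assumed accurate. The *mass* of an appended pair is
$$w_i=b_ie^{\|a_i\|^2/2}\in\frac{[1-\zeta,\,1+\zeta]}{T|I|}.\tag{5}$$
Thus one phase appends mass at most $1+\zeta$, and $\mathbb E\Lambda(s(\xi))=\sum_iw_i\le(1+\zeta)K$.

**Lemma B.2.** *Let $y\le1-\delta$ and $c'=\mathrm{Lift}(a,y)$. Then $A_{c'}(\Sigma a)\ge y-\zeta$. If $c'>c$, then $A_{c''}(\Sigma a)\le y+2\zeta$ for all $c''\le c'$. If all vectors involved have seminorm at most $R$, the call takes $\operatorname{poly}(\ell)$ steps. Throughout the search, $\delta K\le c\le4K/\delta$.*

*Proof.* The derivative of $A_c$ with respect to $\log c$ lies in $[0,\kappa/4]$. One step of Lift therefore raises $A_c$ by at most $\zeta/4$, which gives the first two claims.

Since $1-h(x)\le x$,
$$1-A_{c'}(\Sigma a)\le\frac1{c'}\sum_iw_ie^{\langle a_i,a\rangle}\le\frac{2Ke^{R^2}}{c'}.$$
So Lift stops once $c'\ge4Ke^{R^2}/\delta$. For $a=0$, the first inequality gives the bound $2K/c'$. If the threshold is raised at the start of a phase, then $\delta/2\le\alpha-2\zeta\le2K/c'$, which proves the last claim. □

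**Lemma B.3.** *Every stored vector has seminorm at most $R$. If $\mathrm{Search}(q)$ returns, its output satisfies $A_c(0)\ge1-\alpha-3\delta$, and every unexposed $\Delta\in\Theta$ satisfies $A_c(\Delta)<q+2\delta$.*

*Proof. Seminorms.* In step 1, $\|d_j\|\le\|d_j\|_1=1$, because $\Sigma_{kk}\le1$. In step 2, induction and Lemma B.1(b) give $\|d_j\|\le1+\zeta R\le2$. A candidate moves at most $N$ times, so $\|x_j\|\le N\delta/4=R$.

*Size.* After the threshold is set in the final phase, $A_c(0)\ge1-\alpha-\zeta$. During that phase $\Lambda(s(\xi))$ increases by a variable of mean at most $2$. Since $|h'|\le\kappa$, the probability $A_c(0)$ falls by at most $2\kappa/c\le2\delta$.

*Power.* Suppose that $\Delta\in\mathcal C_j$ is unexposed, and that $A_c(\Delta)\ge q+2\delta$ for the returned list. We claim that at every refutation of $j$ in the final phase,
$$d_j^\top(\Delta-\Sigma x_j)\ge\delta/2.\tag{6}$$

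For a refutation in step 1, the left side is at least $\delta-\zeta$.

For a refutation in step 2, use the list as it stood in that round. By Lemma B.2, $y=A_{c_j}(\Sigma x_j)$ lies in $[q-\zeta,q+2\zeta]$. The returned list contains the current one, and $c<c_j$. Hence $A_{c_j}(\Delta)\ge q+2\delta$ for the current list. The tangent inequality for the concave logarithm in Lemma B.1(a) gives
$$p_{c_j}(x_j)^\top\{s(\Delta)-s(\Sigma x_j)\}\ \ge\ y\log\frac{q+2\delta}{y}\ \ge\ \frac{(q-\zeta)(2\delta-2\zeta)}{q+2\delta}\ \ge\ 0.65\,\delta .$$
Here we used $\log x\ge1-1/x$, $q\ge\delta$ and $\zeta\le\delta/100$. Since $\Delta$ is unexposed, $\|s(\Delta)-s(\Sigma x_j)\|_\infty\le2R^2$. Replacing $p_{c_j}(x_j)$ by $\hat p$ therefore costs at most $2\zeta R^2=\delta/10$. This proves (6).

Now consider $x_j^\top\Delta-\|x_j\|^2/2$, which is zero at the start of the phase. By (6), each refutation increases it by
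$$\frac\delta8\,d_j^\top(\Delta-\Sigma x_j)-\frac{\delta^2}{128}\|d_j\|^2\ \ge\ \frac{\delta^2}{32}.$$
The search returned, so $j$ was refuted $N$ times. Its final vector thus satisfies $x_j^\top\Delta-\|x_j\|^2/2\ge N\delta^2/32=2u$. This exposes $\Delta$, a contradiction. □

**Lemma B.4.** *If $\mathrm{Search}(q)$ reports infeasible, then $1-\Pi(\Theta^{2\delta})\ge q-33\delta$.*

*Proof. Most candidates survive.* Call a round bad if more than $\delta|I|$ indices are refuted in it. Within one phase, consider the rounds with $2^{k-1}<|I|\le2^k$. The active sets decrease, so these rounds contain at most $N2^k$ refutations. At most $2N/\delta$ of them are therefore bad. There are at most $\ell$ relevant values of $k$, so a phase has at most $2N\ell/\delta=\delta T$ bad rounds.

Every phase ran for $T$ rounds. By (5), the pairs that were appended and not refuted in the same round have total mass at least $(1-\zeta)(1-\delta)^2$ per phase. By Lemma B.2, each such pair has $A_c(\Sigma a_i)\ge q-\zeta$ for the enlarged list of its round.

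*A potential.* Let $U>0$ be independent of $\xi$, with $\mathbb P(U>x)=h(x)$. Then
$$\mathbb E|U-1|=\int_0^1(1-h)+\int_1^\infty h\le\frac1{\kappa+1}+\frac1{\kappa-1}\le3\delta^2 .$$
Write $\Lambda=\Lambda(s(\xi))$ and define $\Phi=\mathbb E\min(\Lambda,cU)$. Initially $\Phi=0$.

The function $x\mapsto\mathbb E\min(x,cU)$ is concave with derivative $h(x/c)$. Appending the pairs of one round thus increases $\Phi$ by at least
$$\sum_{i\text{ new}}b_i\,\mathbb E\big[e^{a_i^\top\xi}h(\Lambda_{\rm new}/c)\big]=\sum_{i\text{ new}}w_iA_c(\Sigma a_i),$$
where the equality is the Gaussian change of measure. Over one phase, these increments total at least
$$(1-\zeta)(1-\delta)^2(q-\zeta)\ge q-3\delta.$$

While the threshold is being raised at the start of a phase, Lemma B.2 gives
$$\frac{\partial\Phi}{\partial c}=\mathbb E[U;\,cU<\Lambda]\ \ge\ 1-A_c(0)-3\delta^2\ \ge\ \alpha-4\delta^2 .$$
At termination, therefore,
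$$\Phi\ge K(q-3\delta)+(\alpha-4\delta^2)(c-\delta K).\tag{7}$$

*Comparison with the oracle.* Let $\phi$ have level $\alpha$, and let $\beta_\phi$ be its worst Type-II error on $\Theta^{2\delta}$. Step 1 ensures that $\Sigma a_i\in\Theta^{2\delta}$ for every listed vector. Since $\min(\Lambda,cU)\le cU\phi(\xi)+\Lambda\{1-\phi(\xi)\}$,
$$\Phi\le c(\alpha+3\delta^2)+\sum_iw_i\,\mathbb E\{1-\phi(\Sigma a_i+\xi)\}\le c(\alpha+3\delta^2)+K(\beta_\phi+\zeta).$$
Combining this with (7) and $c\le4K/\delta$ yields
$$q\le\beta_\phi+4\delta+\zeta+7\delta^2c/K\le\beta_\phi+33\delta.$$
Take the infimum over $\phi$. □

**Lemma B.5.** *Under Assumption 1, there is $n_0\le(L\ell)^C$ such that $n_0$ pairs provide estimates for up to $\ell^2$ runs of the search, all accurate with probability at least $1-\delta$. They can be computed in time polynomial in $L$, $\ell$, $m$ and $M$.*

*Proof.* From disjoint pairs of differences in a batch, form $E=(D-D')/\sqrt2$. Whatever $\Delta$ is, this vector has mean zero and covariance $\Sigma$, and $\mathbb E(a^\top E)^4\le2L\|a\|^4$.

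Condition on the past and suppose all earlier estimates were accurate. The vectors stored so far in the run, together with $e_1,\dots,e_m$, are then fixed and have seminorm at most $R$. Put $\gamma=\zeta/(C\kappa^3)$ with $C$ large, and $B=6\sqrt LR^3/\gamma$. Let $g_a$ be $a^\top E$ clipped to $[-B,B]$. Then $\mathbb E(g_a-a^\top E)^2\le2LR^4/B^2$, so the Cauchy–Schwarz inequality gives
$$|\mathbb Eg_ag_b-\langle a,b\rangle|\le2\sqrt{2L}\,R^3/B\le\gamma/2.$$

Let $\hat\Gamma_{ab}$ be the average of $g_ag_b$ over $\lceil CB^4\ell/\gamma^2\rceil$ copies of $E$. This matrix is positive semidefinite. The total number of entries over all batches is at most $e^{O(\ell)}$. By Hoeffding's inequality and a union bound, with $C$ large, the probability that some batch with an accurate past has an entrywise error exceeding $\gamma$ is at most $\delta/2$. There are at most $\ell^2\{K(T+1)+1\}$ batches, which gives the bound on $n_0$.

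The entries of $\hat\Gamma$ estimate $\|a\|^2$ and $(\Sigma a)_k=\langle e_k,a\rangle$ directly. The quantities $A_c(\Sigma a)$ and $p_c(a)$ are expectations under the Gaussian law with mean $(\langle a_i,a\rangle)_i$ and covariance $(\langle a_i,a_k\rangle)_{i,k}$. By Lemma B.1(d), substituting $\hat\Gamma$ changes them by at most $\zeta/2$. This holds simultaneously for all weights and thresholds, so these may depend on the current batch.

Finally, evaluate the substituted expectations by fresh Monte Carlo draws, to accuracy $\zeta/(2J)$ in each coordinate. (For the empty list, $A_c=1$.) The integrands are bounded by $\kappa$, and there are polynomially many calls. By Hoeffding's inequality, polynomially many draws make the total failure probability at most $\delta/2$. □

**Lemma B.6.** *Suppose that Assumption 1 holds and that $n\ge(L\ell)^{C_1}$, for a large universal $C_1$. Condition on a run that returns with accurate estimates.*

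*(a) Event (2) has probability at most $\delta$ if $\Delta=0$, and at least $1-\delta$ if $\Delta$ is exposed.*

*(b) If $\Delta$ is unexposed, then $|\mathbb EH_c((W(a_i))_i)-A_c(\Delta)|\le\delta$.*

*Proof.* We may assume $n_1\ge n/2$ and $n\ge R^2$. Fix a stored $a$ with $|a^\top\Delta|\le R^2$. Write $y=\sqrt n\,a^\top D/n_1$ for a testing difference $D$, and $\bar y=\operatorname{clip}(y)$. Assumption 1 gives $\mathbb Ey^4\le CLR^4/n^2$. Since $|\bar y-y|\le\min(y^2,y^4)$,
$$|\mathbb EW(a)-a^\top\Delta|\le CLR^4/n,\qquad \{\mathbb E(\bar y-y)^2\}^{1/2}\le C\sqrt LR^2/n.\tag{8}$$

(a) Clipping does not increase variance, so $\operatorname{Var}W(a)\le2\|a\|^2$. The centered summands are bounded by $2$. By Bernstein's inequality and (8), with probability at least $1-2e^{-\ell}$,
$$|W(a)-a^\top\Delta|\le2\|a\|\sqrt\ell+4\ell/3+1\le\|a\|^2/4+u-1.\tag{9}$$
The choice of $\ell$ gives $2e^{-\ell}KM(N+1)\le\delta$. A union bound settles the case $\Delta=0$.

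If $\Delta$ is exposed, suppose that $a^\top\Delta\ge\|a\|^2/2+2u$; the negative case is symmetric. Subtract a nonnegative constant from every $a^\top D_i$ to turn this into an equality. This can only decrease $W(a)$, and (9) applies to the shifted variables. Thus $W(a)\ge\|a\|^2/4+u+1$ with probability at least $1-\delta$, which implies (2).

(b) The claim is trivial for the empty list. Otherwise, (8) holds for every listed vector. By the Cauchy–Schwarz inequality,
$$|\operatorname{Cov}(W(a_i),W(a_k))-\langle a_i,a_k\rangle|\le C\sqrt LR^3/\sqrt n+2R^2n_0/n.\tag{10}$$

Replace the centered summands of $(W(a_i))_i$, one at a time, by independent centered Gaussian vectors with the same covariance. In each replacement, expand $H_c$ around the vector $s$ formed by the mean and all other summands. The terms of order at most two have equal expectations. By Lemma B.1(c) and Hölder's inequality, the remainder for a summand $x$ is at most
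$$C\kappa^3\sup_{0\le t\le1}\sum_i\omega_i(s+tx)|x_i|^3.$$

For an original summand, $\|x\|_\infty\le2$, so $\omega_i(s+tx)\le e^4\omega_i(s)$. Since $s$ and $x$ are independent, the expected remainder is at most
$$C\kappa^3\max_i\mathbb E|x_i|^3\le C\kappa^3L^{3/4}R^3n^{-3/2}.$$
For a Gaussian summand, it is at most $C\kappa^3\mathbb E\|x\|_\infty^3\le C\kappa^3R^3(\ell/n)^{3/2}$, because $\log(2J)\le C\ell$.

The total replacement error is thus at most $C\kappa^3R^3(L+\ell)^{3/2}/\sqrt n$. Lemma B.1(d), with (8) and (10), then compares the resulting Gaussian vector with $s(\Delta+\xi)$. For $C_1$ large, the sum of these errors is at most $\delta$. □

## C PROOFS OF THEOREMS 2 AND 3

**Notation.** Constants in this appendix may depend on $\alpha$ and $\beta$. Let $r=\lfloor\log m\rfloor$ and $\rho=\sqrt r/10$. Draw $u_1,\dots,u_m$ independently and uniformly from the unit sphere of $\mathbb R^r\subset\mathbb R^{r+1}$. Choose a uniform index $j_0$ and replace $u_{j_0}$ by $e_{r+1}$. We call the resulting Gram matrix the *planted correlation matrix*.

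*Proof of Theorem 2(a).* Write $\xi=VG$, where $G$ is standard normal and the rows of $V$ are unit vectors. Put $w=\mathbb E\|\xi\|_\infty\ge\sqrt{2/\pi}$. By Gaussian concentration, the critical value of $\|Z\|_\infty$ is at most $w+\sqrt{2\log(1/\alpha)}$. The test therefore has power at least $1-\beta$ when $\|\Delta\|_\infty\ge Cw$. It remains to prove that
$$\rho^\star(\Sigma)\ge C^{-1}w/(\log m)^{1/4}.\tag{11}$$

Let $v_1,\dots,v_{2m}$ be the rows of $V$ and their negatives. Let $\iota$ be the first index maximizing $v_j^\top G$. For indices with $\pi_j=\mathbb P(\iota=j)>0$, set
$$\theta_j=\mathbb E[G\mid\iota=j],\qquad y_j=v_j^\top\theta_j\ge0.$$
Then $\mathbb Ey_\iota=w$. Jensen's inequality and the Gaussian Poincaré inequality give $\mathbb Ey_\iota^2\le w^2+1\le3w^2$. By the Paley–Zygmund inequality, $\mathbb P(y_\iota\ge w/2)\ge1/12$. Hence the set
$$\mathcal S=\{j:\ y_j\ge w/2,\ \pi_j\ge1/(48m)\}$$
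has probability at least $1/24$. Also,
$$e^{\|\theta_j\|_2^2}\le\mathbb E[e^{\theta_j^\top G}\mid\iota=j]\le e^{\|\theta_j\|_2^2/2}/\pi_j,$$
so $\|\theta_j\|_2^2\le2\log(48m)$ on $\mathcal S$.

Draw $j$ from $\pi$ conditioned on $\mathcal S$, and shift $G$ by $\pm\lambda\theta_j$ with a fair sign. The induced mean $\pm\lambda V\theta_j$ lies in $\Theta_{\lambda w/2}$. With $j'$ an independent copy of $j$, the chi-square divergence of this mixture from the law of $G$ is
$$\mathbb E\{\cosh(\lambda^2\theta_j^\top\theta_{j'})-1\}\le24\,\mathbb E\{\cosh(\lambda^2G^\top\theta_{j'})-1\}\le24\big(e^{\lambda^4\log(48m)}-1\big).$$
The first inequality removes the conditioning on $j$ and then applies Jensen's inequality, with $G$ independent of $j'$. Choose $\lambda^4=\eta/\log(48m)$, with $\eta=\eta(\alpha,\beta)>0$ so small that the right side is below $(1-\alpha-\beta)^2$. The total variation distance is then below $1-\alpha-\beta$. Thus $\Pi(\Theta_{\lambda w/2})<1-\beta$, which proves (11). □

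*Proof of Theorem 2(b).* The planted matrix has rank $r'\le r+1$. Consider the oracle that rejects when $Z\notin\operatorname{range}(\Sigma)$ or $Z^\top\Sigma^+Z>r'+\sqrt{2r'/\alpha}$. It has level $\alpha$ by Chebyshev's inequality, and power one if $\Delta\notin\operatorname{range}(\Sigma)$. Otherwise its statistic has mean $r'+\lambda$ and variance $2r'+4\lambda$, where $\lambda=\Delta^\top\Sigma^+\Delta\ge\|\Delta\|_\infty^2$. Chebyshev's inequality gives $\rho^\star(\Sigma)\le Cr^{1/4}$. So (4) holds with $\Delta=\rho e_{j_0}$.

Now fix a calibrated rule. For large $m$, put $k=\lfloor r/100\rfloor-1$ and $\eta=k^{-1/4}$. Given $Z$ and independent null copies $\xi_1,\dots,\xi_k$, let $\psi$ reject when
$$\#\{i:S(\xi_i)\ge S(Z)\}\le(\alpha+\eta)k.$$
This test does not use $\Sigma$. By exchangeability, its size is at most $\alpha+\eta+1/k$.

By Hoeffding's inequality, with probability at least $1-e^{-2\eta^2k}$, at most $(\alpha+\eta)k$ of the $S(\xi_i)$ exceed $t(\Sigma)$. On that event $\psi$ rejects whenever the calibrated rule does. Lemma C.1 with $d=k+1$ shows that the average power of $\psi$ at $\Delta=\rho e_{j_0}$ is at most $\alpha+o(1)$. The calibrated rule therefore has power at most $\alpha+o(1)$ for some planted matrix. □

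*Proof of Theorem 3.* (a) Use the representation (1), and apply Lemma C.1 with $d=2n$. The planted pairs satisfy (4), as shown above.

(b) In this part take $r=\lfloor m/2\rfloor$ and $d=2n$. Let $\Sigma$ be the Gram matrix of $m$ independent uniform unit vectors in $\mathbb R^r$, with no planting. Almost surely the first vector lies in the span of the others. Hence $e_1\notin\operatorname{range}(\Sigma)$, and $\Pi(\{te_1\})=1$.

Represent the data as in the first paragraph of the proof of Lemma C.1, and condition on a matrix $\mathbf G$ satisfying (12). The null and alternative then differ only in the first row. In the coordinates $v$ of (13), the difference is a translation of length at most $2t/\sqrt r$. The density (13) is spherically symmetric and decreasing in $\|v\|_2$. The total variation distance is therefore at most $\mathbb P(|v_1|\le t/\sqrt r)$. This is at most $t$, because the density of $v_1$ is bounded by $\sqrt{r/(2\pi)}$. Averaging over $\mathbf G$ bounds the average power by $\alpha+t+o(1)$. □

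### C.1 TECHNICAL LEMMA

**Lemma C.1.** *Let $\Sigma$ be the planted correlation matrix, and let $1\le d\le r/100$. Given $\Sigma$, let $\xi_0,\dots,\xi_{d-1}$ be independent $N(0,\Sigma)$ vectors. Then the unconditional laws of*
$$(\xi_0,\xi_1,\dots,\xi_{d-1})\qquad\text{and}\qquad(\rho e_{j_0}+\xi_0,\xi_1,\dots,\xi_{d-1})$$
*have total variation distance $o(1)$ as $m\to\infty$, uniformly in $d$.*

*Proof.* View the data as an $m\times d$ matrix. An unplanted row equals $\mathbf G^\top u_i$, where $\mathbf G$ is a standard Gaussian $r\times d$ matrix independent of the $u_i$. The singular values of $\mathbf G$ lie within $\sqrt d+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). Thus, with probability $1-o(1)$,
$$(r/4)I\preceq\mathbf G^\top\mathbf G\preceq4rI.\tag{12}$$
Given $\mathbf G$, the unplanted rows are independent with a common law $\nu$. This is the law of $(\mathbf G^\top\mathbf G)^{1/2}v$, where $v$ consists of $d$ coordinates of a uniform unit vector in $\mathbb R^r$ and has density
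$$\frac{\Gamma(r/2)}{\pi^{d/2}\,\Gamma((r-d)/2)}\,(1-\|v\|_2^2)_+^{(r-d-2)/2}.\tag{13}$$

By log-convexity of the gamma function, the constant in (13) is at least $\{(r-d-2)/(2\pi)\}^{d/2}\ge\{r/(4\pi)\}^{d/2}$. Let $\mathcal B$ be the centered ball of radius $\sqrt r/4$ in $\mathbb R^d$. Under (12), points of $\mathcal B$ correspond to $\|v\|_2\le1/2$. The density of $\nu$ on $\mathcal B$ is therefore at least
$$(2\sqrt r)^{-d}\{r/(4\pi)\}^{d/2}(3/4)^{r/2}=(16\pi)^{-d/2}(3/4)^{r/2}\ge e^{-r/5}\ge m^{-1/5}.$$

The planted row has law $\mu$, equal to $N(0,I_d)$ or $N(\rho e_1,I_d)$. In both cases its density is at most one, and Gaussian concentration gives $\mu(\mathcal B^c)\le e^{-r/800}$. Hence $g=1_{\mathcal B}\,d\mu/d\nu$ is bounded by $m^{1/5}$.

On the event that the planted row lies in $\mathcal B$, the data have sub-probability density $m^{-1}\sum_ig(z_i)$ with respect to $\nu^{\otimes m}$, where $z_i$ is the $i$th row. Under $\nu^{\otimes m}$, this density has mean $\mu(\mathcal B)$ and variance at most $m^{-4/5}$. Both conditional laws are therefore within total variation distance $e^{-r/800}+m^{-2/5}$ of $\nu^{\otimes m}$. The triangle inequality and averaging over $\mathbf G$ complete the proof. □
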